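# One Sample Is Nearly Optimal for All: Approximating Probabilistic Values of Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Yu (2024) asked for one sample of utility evaluations that approximates every probabilistic value efficiently. Their one-for-all estimator does so on average over values, but for particular values it needs up to $n$ times more evaluations than a tailored estimator. We show that this loss almost disappears for monotone utility functions. For every budget $n\le T\le 2^{\sqrt n}$, one adaptive sample of size $O(T\log T)$ approximates each probabilistic value at least as well, in worst-case mean squared error, as the best possible $T$-evaluation estimator designed for that value alone. The proof identifies an explicit quantity, the peak density of the size weights at the square-root scale, that determines the query complexity of every probabilistic value up to a logarithmic factor. For Beta Shapley values and weighted Banzhaf values, one sample attains $O(\epsilon^{-2}\log n)$ and $O(n\epsilon^{-2})$ evaluations respectively, and both orders are optimal. Non-adaptive sampling provably cannot do this. A variant stays unbiased for arbitrary utility functions and pays the one-for-all loss only on their non-monotone part.

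## 1 Introduction

Probabilistic values (Weber, 1988) assign credit to a player by averaging its marginal contributions. They include the Shapley value, Beta Shapley values (Kwon and Zou, 2022) and weighted Banzhaf values (Wang and Jia, 2023; Li and Yu, 2023). Which one works best depends on the task, and utility evaluations are expensive. It is therefore desirable to collect the evaluations once and choose the value afterwards.

Li and Yu (2024) formulated this goal and proposed the OFA framework. With its sampling distribution tuned to one value (OFA-S), it needs $O(n\log n)$ evaluations for all the standard values. Li, Yu and Low (2026) removed the logarithm. With one distribution shared by all values (OFA-A), the bound grows by a factor $\sqrt n$ for weighted Banzhaf values and by a factor $n$ for some others. This leaves two questions. How many evaluations does a given value really need? Can one sample meet that requirement for every value?

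We answer both, up to one logarithmic factor, for monotone utility functions. These include voting games, coverage functions and system reliability. They also include the variance explained by a set of features, and its mutual information with a label. Our results are as follows.

- One sample of $M\lceil\log_2 n\rceil$ evaluations gives every probabilistic value an unbiased estimate with mean squared error $O(K^2/M)$. Here $K\in[1,n]$ is an explicit function of the value's weights (Theorem 1).
- For every value, no adaptive estimator improves on this by more than a logarithmic factor, apart from enumerating the smallest and largest subsets (Theorem 2). Hence **one sample of size $O(T\log T)$ matches the minimax risk at budget $T$ of every probabilistic value** (Theorem 3).
- A second sample matches the error bound of OFA-S for every value with only a constant overhead (Proposition 1). The two samples give the exact order of complexity for Beta Shapley values and weighted Banzhaf values (Proposition 2).
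- Adaptivity is necessary. Without it, the factors $\sqrt n$ and $n$ lost by OFA-A are unavoidable even for monotone games (Proposition 3).
- Without monotonicity, a variant remains unbiased, and its one-for-all loss is scaled by the squared distance to monotonicity (Proposition 4).

## 2 Preliminaries

There are $n\ge2$ players, and $L=\lceil\log_2n\rceil$. We write $\mathbf 1_S$ for the indicator vector of $S\subseteq[n]$, $\mathbf e_i$ for a standard basis vector, and $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$. Norms are Euclidean and $\log$ is natural. Put $\langle s\rangle=\min(s,n+1-s)$.

For a utility function $U:2^{[n]}\to\mathbb R$, let $\Delta_s\in\mathbb R^n$ have $i$-th coordinate $\mathbb E[U(S\cup i)-U(S)]$, where $S$ is a uniform subset of $[n]\setminus i$ of size $s-1$. The probabilistic value with size weights $\mathbf m$, a probability vector on $[n]$, is
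$$\phi=\sum_{s=1}^n m_s\Delta_s .$$
We write $m(I)=\sum_{s\in I}m_s$. The Shapley value has $m_s=1/n$. The weighted Banzhaf value WB-$w$ has $m_s=\binom{n-1}{s-1}w^{s-1}(1-w)^{n-s}$. Averaging WB-$w$ against the density proportional to $w^{\beta-1}(1-w)^{\alpha-1}$ gives Beta$(\alpha,\beta)$. In asymptotic statements, $w\in(0,1)$ and $\alpha,\beta\ge1$ are fixed.

We call $U$ *monotone* if $U(S)\le U(S')$ whenever $S\subseteq S'$. Let $\mathcal M$ be the set of monotone $U$ with $U(\emptyset)=0$ and $U([n])=1$. Two evaluations reduce any non-constant monotone game to this case.

**Definition 1.** An estimate is an *$(\epsilon,\delta)$-approximation* if $\mathbb P(\|\hat\phi-\phi\|\ge\epsilon)\le\delta$. The *minimax risk* of $\mathbf m$ is
$$\mathcal R_T(\mathbf m)=\inf_{\hat\phi}\ \sup_{U\in\mathcal M}\ \mathbb E\|\hat\phi-\phi\|^2 .$$
The infimum is over all randomized adaptive estimators that know $\mathbf m$ and make at most $T$ evaluations. An estimator is *one-for-all* if the subsets it evaluates do not depend on $\mathbf m$.

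Throughout, $\sigma$ is a uniform permutation of $[n]$, $S_t=\{\sigma_1,\dots,\sigma_t\}$ and $d_t=U(S_t)-U(S_{t-1})$. Thus $\Delta_t=n\,\mathbb E[d_t\mathbf e_{\sigma_t}]$.

## 3 Motivations

**The Cost of Sharing a Sample.** OFA draws subset sizes from a distribution $\mathbf q$. For $|U|\le1$, its unbiased version (Li, Yu and Low, 2026) has mean squared error at most $nD(\mathbf m,\mathbf q)/T$ after $T$ draws, where
$$D(\mathbf m,\mathbf q)=\sum_{s=1}^{n-1}\frac n{q_s}\Big(\frac{m_s^2}{s}+\frac{m_{s+1}^2}{n-s}\Big).$$
The minimum $D^*(\mathbf m)=\min_{\mathbf q}D(\mathbf m,\mathbf q)$ is $O(1)$ for the standard values. A shared $\mathbf q$, however, must divide its evaluations among all sizes. Regression methods (Musco and Witter, 2025; Witter, Liu and Musco, 2025; Liu et al., 2026) reduce the error for a chosen value when a surrogate fits $U$ well. We assume no such fit.

**Pivots.** For $U\in\mathcal M$, draw $\xi$ uniformly from $(0,1]$ and let
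$$\tau=\min\{t:U(S_t)\ge\xi\}.$$
Binary search finds $\tau$ with at most $L$ evaluations, and $\mathbb P(\tau=t\mid\sigma)=d_t$. So a few evaluations give information about every size at once.

This sampling step is known. Rubinfeld and Vasilyan (2019), building on Ron et al. (2012), use binary search along a chain to sample influential edges of monotone Boolean functions. In reliability theory, pivot positions in random permutations are used to estimate Birnbaum importance, which is WB-$w$, for all $w$ together (Gertsbakh and Shpungin, 2010, Chapter 10). Our contribution is a near-optimal conversion of pivots into any probabilistic value, and the proof that no other sampling method does substantially better.

**Two Conversions That Fall Short.** The direct estimate $nm_\tau\mathbf e_{\sigma_\tau}$ has second moment up to $(n\max_sm_s)^2$. This suits the standard values, but it is $n^2$ when $\mathbf m$ is concentrated on one size. Alternatively, substituting $\mathbb 1[\tau\le s]$ for $U(S_s)$ in the OFA formula gives the bound $nD^*(\mathbf m)$, which is of order $n$ even for the Shapley value.

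Taking the better of the two is not enough. If $\mathbf m$ is uniform on about $\sqrt n$ equally spaced sizes in $[n/4,3n/4]$, both bounds are of order $n$, whereas the conversion below has second moment $O(1)$. Table 1 compares the resulting rates for common values.

| Value | Tailored $\mathbf q$ | $\mathbf q$ of OFA-A | One sample (this work) | Lower bound, even if tailored |
|---|---|---|---|---|
| Beta$(\alpha,\beta)$ | $n$ | $n$ | $\log n$ | $\log n$ |
| WB-$w$ | $n$ | $n^{3/2}$ | $n$ | $n$ |
| $\Delta_s$, $n/4\le s\le n/2$ | $n$ | $n^2$ | $n$ | $n$ |

*Table 1: Order of $\epsilon^2$ times the number of evaluations, for small constant $\delta$. The first two columns of rates hold for all bounded games. The last two concern monotone games, in the ranges of Proposition 2.*

## 4 Main Results

Let $k=\lfloor\sqrt n\rfloor$. Split the sizes $1,\dots,n$ into consecutive *blocks* of lengths
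$$1,\ 2,\ \dots,\ k-1,\ \ k+n-k^2,\ \ k-1,\ \dots,\ 2,\ 1 .$$
The block containing $s$ has length of order $\sqrt{\langle s\rangle}$. For $t$ in block $I$, let $\bar m_t=m(I)/|I|$. The quantity that governs all our bounds is
$$K(\mathbf m)=n\max_t\bar m_t .$$
It equals $1$ for the Shapley value. It is $\Theta(1)$ for Beta$(\alpha,\beta)$, $\Theta(\sqrt n)$ for WB-$w$, and $\Theta(n/\sqrt{\langle s\rangle})$ for $\Delta_s$.

Put $F_t=\sum_{s\le t}(m_s-\bar m_s)$ and $\gamma_t=(n-t)F_{t-1}+(t-1)F_t$. Define
$$\mathbf v_t=m_t\mathbf 1+\bar m_t\,(n\mathbf e_{\sigma_t}-\mathbf 1)-\gamma_t\mathbf z_t,\qquad \mathbf z_t=\frac{\mathbf 1_{S_{t-1}}}{t-1}-\frac{\mathbf 1_{[n]\setminus S_t}}{n-t},$$
with $\mathbf z_1=\mathbf z_n=\mathbf 0$. Our estimator rests on the following identity and bound, valid for every $U$:
$$\phi=\mathbb E\sum_{t=1}^n d_t\mathbf v_t,\qquad \|\mathbf v_t\|\le13K(\mathbf m). \tag{1}$$
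The arriving player is rewarded according to the smoothed weights. The error caused by smoothing is then cancelled exactly by a common shift and a transfer between its predecessors and successors. Sharing a marginal contribution with other players also appears, for axiomatic purposes, in the procedural values of Malawski (2013).

> **Algorithm 1: The pivot estimator**
>
> **Input:** $U\in\mathcal M$ and a number $M$ of permutations.
>
> **Sampling phase:** Independently $M$ times, draw $(\sigma,\xi)$, find $\tau$ by binary search, and store $(S_{\tau-1},\sigma_\tau)$.
>
> **Aggregation phase:** Given any $\mathbf m$, return the average $\hat\phi$ of the $M$ vectors $\mathbf v_\tau$.

**Theorem 1.** *Algorithm 1 is one-for-all and makes at most $ML$ evaluations. For every $U\in\mathcal M$ and every non-negative $\mathbf m$, it is unbiased and*
$$\mathbb E\|\hat\phi-\phi\|^2\le \frac{169K(\mathbf m)^2}{M}.$$
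*It is an $(\epsilon,\delta)$-approximation once $M\ge169K(\mathbf m)^2\big(1+\sqrt{2\log(1/\delta)}\big)^2/\epsilon^2$.*

The estimate is linear in $\mathbf m$, so a union bound over the $n$ sizes also covers values chosen after seeing the sample.

**Corollary 1.** *With probability at least $1-\delta$, all $\mathbf m$ simultaneously satisfy*
$$\|\hat\phi-\phi\|\le\frac{13\big(1+\sqrt{2\log(n/\delta)}\big)}{\sqrt M}\sum_{s=1}^n\frac{nm_s}{\sqrt{\langle s\rangle}} .$$

The sum is $O(\sqrt n)$ for every value in Table 1.

### 4.1 Near-Optimality for Every Probabilistic Value

An estimator can enumerate all very small and very large subsets, so a lower bound must discount those sizes. Let $C_1$ be the absolute constant fixed in Appendix B. Let $\mathbf m^T$ be $\mathbf m$ with the entries satisfying $\binom n{\langle s\rangle}\le C_1T$ set to zero. For $T$ polynomial in $n$, this changes only $O(1)$ entries.

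**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds whenever $n\le T\le2^{\sqrt n}$. For every $\mathbf m$ and every randomized adaptive estimator making at most $T$ evaluations, some $\{0,1\}$-valued $U\in\mathcal M$ satisfies*
$$\mathbb P\Big(\|\Pi(\hat\phi-\phi)\|^2\ge c\,\frac{K(\mathbf m^T)^2}{T}\cdot\frac{\log n}{\log T}\Big)\ge c .$$

The hard games divide subsets into many cells by a random DNF, and let a hidden committee vote within each cell. The DNF is that of Talagrand (1996), used to select a sub-function as in Chen, Waingarten and Xie (2017). Each evaluation reveals at most one bit about one committee. This lets us apply the Fisher information method that Barnes, Han and Özgür (2020) developed for estimation under communication constraints.

Theorems 1 and 2 combine into our main result.

**Theorem 3.** *For every $n\le T\le2^{\sqrt n}$, there is a one-for-all estimator making $O(T\log T)$ evaluations such that*
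$$\sup_{U\in\mathcal M}\mathbb E\|\hat\phi-\phi\|^2\le\mathcal R_T(\mathbf m)\qquad\text{for every }\mathbf m .$$
*The implied constant is absolute.*

### 4.2 Exact Orders and the Role of Adaptivity

For WB-$w$, Algorithm 1 spends a factor $\log n$ more than tailored sampling. We remove it by stopping most searches early and reweighting, a form of randomized truncation (Rhee and Glynn, 2015).

**Proposition 1.** *There is a one-for-all estimator that, for every $U\in\mathcal M$, makes at most $7M+L^3$ evaluations in expectation. For every $\mathbf m$ it is unbiased, with $\mathbb E\|\hat\phi-\phi\|^2\le3nD^*(\mathbf m)/M$.*

In the next two propositions, $\delta$ is a sufficiently small absolute constant, $n$ is large, and $\epsilon\ge n^{-\kappa}$ for a fixed $\kappa$. The constant $c'>0$ may depend on $w,\alpha,\beta$.

**Proposition 2.** *The number of evaluations needed for an $(\epsilon,\delta)$-approximation on $\mathcal M$ is*

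1. *$\Theta(\epsilon^{-2}\log n)$ for Beta$(\alpha,\beta)$, if $\epsilon\le c'/\sqrt n$;*
2. *$\Theta(n\epsilon^{-2})$ for WB-$w$, and for $\Delta_s$ with $n/4\le s\le n/2$, if $\epsilon\le c'$.*

*One one-for-all estimator attains all these orders.*

Thus monotonicity does not reduce the order of the cost of a single weighted Banzhaf value. It does allow the whole family to share that cost, provided the sampling is adaptive.

**Proposition 3.** *Let $\epsilon\le c'$, and suppose a one-for-all estimator chooses its $T$ subsets before seeing any utility. If it gives an $(\epsilon,\delta)$-approximation on $\mathcal M$ of each WB-$w$ with $w\in[1/4,1/2]$, then $T=\Omega(n^{3/2}\epsilon^{-2})$. If it does so for each $\Delta_s$ with $n/4\le s\le n/2$, then $T=\Omega(n^2\epsilon^{-2})$.*

### 4.3 Non-Monotone Utilities and Datamodels

Utilities obtained by training a model need not be exactly monotone. For any $U:2^{[n]}\to[0,1]$, define
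$$\eta^2=\min_{V\text{ monotone}}\ \max_s\ \mathbb E\big(U(S_s)-V(S_s)\big)^2 .$$
Binary search on a non-monotone chain implicitly replaces it by a monotone one, as in local monotonicity reconstruction (Saks and Seshadhri, 2010). We estimate the residual by OFA.

**Proposition 4.** *For every positive probability vector $\mathbf q$, there is a one-for-all estimator making at most $2ML+2$ evaluations that is unbiased for every $U:2^{[n]}\to[0,1]$ and every $\mathbf m$. Without knowing $\eta$, it satisfies*
$$\mathbb E\|\hat\phi-\phi\|^2\le\frac{2n}M\Big(D^*(\mathbf m)+\min\{1,2L\eta^2\}\,D(\mathbf m,\mathbf q)\Big).$$

Finally, a datamodel (Ilyas et al., 2022) fits $U(S)$ by $\vartheta_0+\sum_{i\in S}\vartheta_i$ using weighted least squares. Suppose each set of size $1\le s\le n-1$ has weight $m_s/\binom{n-1}{s-1}+m_{s+1}/\binom{n-1}{s}$. Li and Yu (2024, Theorem 2) show that the optimal coefficients then satisfy $\Pi\vartheta=\Pi\phi$. Since Theorem 2 bounds the projected error, Theorem 3 also holds with $\Pi\vartheta$ as the target. One sample is therefore nearly minimax optimal for the centered coefficients of all these datamodels.

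## 5 Conclusion

For monotone games, knowing the probabilistic value before sampling saves at most a logarithmic factor, and $K(\mathbf m)$ determines the cost of each value. The general optimality statement covers budgets $n\le T\le2^{\sqrt n}$. We do not know whether its logarithm can be removed for every $\mathbf m$, as it can for the standard values. For non-monotone games we prove only the upper bound of Proposition 4. This work is theoretical and reports no experiments.

## Appendix A: Proof of Theorem 1

**Blocks.** Let $I$ be the $j$-th block from the nearer end, and let $s\in I$. Then $j\le|I|\le3j$ and
$$j^2/4\le j(j-1)/2+1\le\langle s\rangle\le j(j-1)/2+|I|\le|I|^2 .$$
Hence
$$\sqrt{\langle s\rangle}\le|I|\le\min\{6\sqrt{\langle s\rangle},\,3\sqrt n\}. \tag{2}$$

**The identity.** For $1\le t\le n-1$, set
$$\chi_t=\frac{\mathbf 1_{S_t}}t-\frac{\mathbf 1_{[n]\setminus S_t}}{n-t},\qquad Y_t=\mathbb E[U(S_t)\chi_t],$$
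and put $Y_0=Y_n=\mathbf 0$. Note that $\mathbb E\chi_t=\mathbf 0$ and $\chi_t\perp\mathbf 1$.

Given $S_t$, the player $\sigma_t$ is uniform in $S_t$. Given $S_{t-1}$, it is uniform outside $S_{t-1}$. The corresponding conditional means of $n\mathbf e_{\sigma_t}-\mathbf 1$ are $(n-t)\chi_t$ and $-(t-1)\chi_{t-1}$, where a term with coefficient zero is read as $\mathbf 0$. Therefore
$$\Pi\Delta_t=\mathbb E[d_t(n\mathbf e_{\sigma_t}-\mathbf 1)]=(n-t)Y_t+(t-1)Y_{t-1}. \tag{3}$$
Likewise, for $2\le t\le n-1$, we have $\mathbb E[\mathbf z_t\mid S_t]=\chi_t$ and $\mathbb E[\mathbf z_t\mid S_{t-1}]=\chi_{t-1}$. So $\mathbb E[d_t\mathbf z_t]=Y_t-Y_{t-1}$ for these $t$. Subtracting consecutive instances of (3) gives, for $1\le t\le n-1$,
$$\Pi\Delta_{t+1}-\Pi\Delta_t=(n-t-1)\,\mathbb E[d_{t+1}\mathbf z_{t+1}]+(t-1)\,\mathbb E[d_t\mathbf z_t].$$
Since $F_0=F_n=0$, summation by parts yields
$$\sum_t(m_t-\bar m_t)\Pi\Delta_t=-\sum_{t=1}^{n-1}F_t(\Pi\Delta_{t+1}-\Pi\Delta_t)=-\sum_t\gamma_t\,\mathbb E[d_t\mathbf z_t].$$
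Together with $\Delta_t=\mathbb E[d_t]\mathbf 1+\Pi\Delta_t$ and (3), this proves the identity in (1).

**The norm.** Write $K=K(\mathbf m)$ and let $t$ lie in block $I$, so that $m(I)\le K|I|/n$. The three summands of $\mathbf v_t$ are orthogonal. By (2), the first has squared norm at most $n\,m(I)^2\le9K^2$. The second has squared norm at most $K^2$.

The sequence $F$ vanishes at the end of each block, so $|F_{t-1}|,|F_t|\le m(I)$ and $|\gamma_t|\le K|I|$. For $2\le t\le n-1$,
$$\|\mathbf z_t\|^2=\frac1{t-1}+\frac1{n-t}\le\frac4{\langle t\rangle}.$$
By (2), the third summand has squared norm at most $144K^2$. Thus $\|\mathbf v_t\|^2\le154K^2\le(13K)^2$.

**The estimator.** Since $\mathbb P(\tau=t\mid\sigma)=d_t$, (1) gives $\mathbb E\mathbf v_\tau=\phi$. The mean squared error bound follows by independence. Changing one draw changes $\|\hat\phi-\phi\|$ by at most $26K/M$. McDiarmid's inequality then gives
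$$\mathbb P\Big(\|\hat\phi-\phi\|\ge\frac{13K}{\sqrt M}(1+x)\Big)\le e^{-x^2/2}\qquad(x>0).$$
This proves Theorem 1. For Corollary 1, apply it to each $\mathbf m=\mathbf e_s$ with failure probability $\delta/n$. Then use linearity and the bound $K(\mathbf e_s)\le n/\sqrt{\langle s\rangle}$ from (2). ∎

## Appendix B: Proofs of Theorems 2 and 3

The first lemma follows the method of Barnes, Han and Özgür (2020), keeping track of the dependence on $p$.

**Lemma 1.** *Let $0<p\le1/4$ and $\|\theta\|_\infty\le p/2$. Let $(R_A)$ be finitely many independent subsets of $[n]$, each containing $i$ independently with probability $p_i=p+\theta_i$. Consider a binary decision tree of depth at most $T$ in which every node asks about a single $R_A$. The leaf $Z$ that it reaches satisfies*
$$\mathbb E_\theta\|\nabla_\theta\log\mathbb P_\theta(Z)\|^2\le\frac{32T}{p^2\log(1/p)} .$$

*Proof.* A leaf $z$ is reached exactly when $R_A\in\mathcal B_A(z)$ for all $A$, for some families $\mathcal B_A(z)$. Its score is therefore $\sum_A\psi_A(z)$, where $\psi_A(z)=\nabla_\theta\log\mathbb P_\theta(\mathcal B_A(z))$.

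Give each $R_A$ its own parameter $\theta^A$. The identity $\sum_z\prod_A\mathbb P_{\theta^A}(\mathcal B_A(z))=1$ still holds. Differentiating it in $\theta_i^A$ and $\theta_i^{A'}$ shows that $\mathbb E[\psi_A\cdot\psi_{A'}]=0$ for $A\ne A'$.

Fix $A$ and $z$, and let $r_i=\mathbb P_\theta(i\in R_A\mid R_A\in\mathcal B_A(z))$. Then
$$\psi_{A,i}=\frac{r_i-p_i}{p_i(1-p_i)},\qquad p_i(1-p_i)\ge p/4 .$$
With $x_u=p_i+u(r_i-p_i)$, Taylor's formula expresses the binary relative entropy as
$$\mathrm{kl}(r_i\|p_i)=(r_i-p_i)^2\int_0^1\frac{1-u}{x_u(1-x_u)}\,du .$$
The integral is at least $2$. Since $x_u\le p_i+u$, it is also at least $\log(1/p_i)-1$. Averaging the two bounds shows that it is at least $\frac12\log(e/p_i)\ge\frac12\log(1/p)$.

Relative entropy with respect to a product measure is superadditive over coordinates, so $\sum_i\mathrm{kl}(r_i\|p_i)\le\log(1/\mathbb P_\theta(\mathcal B_A(z)))$. Hence
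$$\|\psi_A(z)\|^2\le\frac{32}{p^2\log(1/p)}\log\frac1{\mathbb P_\theta(\mathcal B_A(z))}.$$
Sum over $A$ and take expectations. The last factor becomes the entropy of $Z$, which is at most $T$. ∎

**Lemma 2.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $1\le\ell\le a\le b\le(n+1)/2$ be integers, $W=\{a,\dots,b\}$ and $h=|W|$. Put*
$$p=\tfrac14\min\{1,a/h^2\},\qquad T'=n+\frac T{\log(1/p)},\qquad N=\binom n\ell\Big/\binom b\ell .$$
*Assume $(h-1)\ell\le a/2$ and $N\ge C_0T'/p$. Then there is a random $\{0,1\}$-valued $U\in\mathcal M$ such that, for every $\mathbf m$, every estimator making at most $T$ evaluations at sizes in $W$ satisfies*
$$\mathbb P\Big(\|\Pi(\hat\phi-\phi)\|^2\ge c_0\frac{n^2m(W)^2}{(a+h^2)T'}\Big)\ge c_0 .$$

*Proof.* We may assume $m(W)>0$. The hypotheses give $h\le a$, and hence $pa\ge1/4$. Set
$$B=5\sqrt{pa},\qquad \rho=\frac p2\sqrt{n/T'}\le \frac p2 .$$

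**Step 1: the game.** Draw $\theta_1,\dots,\theta_n$ independently with density $\rho^{-1}\cos^2(\pi x/2\rho)$ on $[-\rho,\rho]$. This density has mean zero and Fisher information $\pi^2/\rho^2$. Given $\theta$, make the following independent choices for every set $A$ of size $\ell$:

- declare $A$ a *term* with probability $\lambda=1/\big(2\binom b\ell\big)$;
- draw a *committee* $R_A\subseteq[n]$ containing each $i$ independently with probability $p+\theta_i$;
- draw a *quota* $\xi_A$ uniformly from $[pa-B,pa+B]$. Write $\Phi$ for its distribution function.

Set $U(S)=0$ for $|S|<a$ and $U(S)=1$ for $|S|>b$. For $|S|\in W$, set
$$U(S)=\begin{cases}0&\text{if $S$ contains no term},\\ \mathbb 1\big[|S\cap R_A|\ge\xi_A\big]&\text{if $A$ is the only term in $S$},\\ 1&\text{if $S$ contains at least two terms}.\end{cases}$$
Enlarging $S$ can only add terms and committee members, so $U\in\mathcal M$.

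Let $u_t$ be the probability that a fixed set of size $t\in W$ contains exactly one term. We have
$$\binom a\ell\Big/\binom b\ell=\prod_{t=a+1}^b\Big(1-\frac\ell t\Big)\ge1-\frac{(h-1)\ell}a\ge\frac12 .$$
So the number of terms in the set is binomial with mean $\mu\in[1/4,1/2]$, and $u_t\ge\mu(1-\mu)\ge1/8$.

**Step 2: the mean value.** Let $\omega_t=(n-t)m_t+tm_{t+1}$ and $\omega=\sum_{t\in W}\omega_t$. Then $\omega\ge n\,m(W)/4$. For $t\notin W$, the game is constant on sets of size $t$, so $Y_t=\mathbf 0$. By (3), $\Pi\phi=\sum_{t\in W}\omega_tY_t$.

Let $H_\theta(S)=\mathbb E_\theta\Phi(|S\cap R|)$, where $R$ is a generic committee. Then
$$g(\theta):=\mathbb E_\theta[\Pi\phi]=\sum_{t\in W}\omega_tu_tG_t,\qquad G_t=\mathbb E[H_\theta(S_t)\chi_t].$$
Define the target scale
$$\epsilon_0=\frac{\omega p}{B\sqrt{T'}},\qquad\text{so that}\qquad\epsilon_0^2=\frac{\omega^2p}{25aT'}\ge\frac{n^2m(W)^2}{1600(a+h^2)T'} . \tag{4}$$
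For $i\ne j$, let $S'$ be a uniform subset of $[n]\setminus\{i,j\}$ of size $t-1$. Then
$$G_{t,i}-G_{t,j}=\frac{\mathbb E[H_\theta(S'\cup i)-H_\theta(S'\cup j)]}{n-1}.$$
Since $\Phi$ is $1/(2B)$-Lipschitz, the numerator has absolute value at most $|\theta_i-\theta_j|/(2B)\le\rho/B$. The coordinates of $G_t$ sum to zero, so each has absolute value at most $\rho/(Bn)$. Consequently
$$\|g(\theta)\|\le\frac{\omega\rho}{B\sqrt n}\le\epsilon_0 . \tag{5}$$

**Step 3: the value responds to $\theta$.** For $i\in S_t$, write $X_i=|(S_t\setminus i)\cap R|$. As $H_\theta(S)$ does not depend on $\theta_i$ for $i\notin S$,
$$\operatorname{div}_\theta G_t=\mathbb E_\theta\Big[\frac1t\sum_{i\in S_t}\big(\Phi(X_i+1)-\Phi(X_i)\big)\Big].$$
After averaging over $\theta$, each $X_i$ is binomial with parameters $t-1$ and $p$. Hence
$$\mathbb E(X_i-pa)^2\le2pa+p^2h^2\le3pa .$$
So $|X_i-pa|\le3\sqrt{pa}$ with probability at least $2/3$. Because $1\le2\sqrt{pa}$, on this event both $X_i$ and $X_i+1$ lie in the quota interval, and the increment of $\Phi$ equals $1/(2B)$. The increment is never negative. Therefore
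$$\mathbb E\operatorname{div}g(\theta)\ge\frac{\omega}{24B}. \tag{6}$$

**Step 4: the mean value is hard to estimate.** Let $\hat g$ be the projection of $\Pi\hat\phi$ onto the ball of radius $\epsilon_0$ about the origin. Condition on the terms, the quotas and the estimator's random bits, all of which are independent of $\theta$ and the committees. Each evaluation now either has a known answer or asks a binary question about one committee. So Lemma 1 applies, and $\hat g$ is a function of the leaf $Z$.

We use the van Trees argument (Gill and Levit, 1995). Let $f$ be the density of $\theta$, which vanishes on the boundary of its support. Integration by parts gives
$$\mathbb E\Big[(\hat g-g(\theta))\cdot\nabla_\theta\log\big(f(\theta)\mathbb P_\theta(Z)\big)\Big]=\mathbb E\operatorname{div}g(\theta).$$
The score of $Z$ has mean zero given $\theta$. The gradient above therefore has second moment at most
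$$\frac{n\pi^2}{\rho^2}+\frac{32T}{p^2\log(1/p)}\le\frac{72T'}{p^2}.$$
Apply Cauchy–Schwarz and (6), and remove the conditioning. This gives
$$\mathbb E\|\hat g-g(\theta)\|^2\ge c_2\epsilon_0^2,\qquad c_2=\frac1{72\cdot24^2}.$$
By (5), $\|\hat g-g(\theta)\|$ is at most both $2\epsilon_0$ and $\|\Pi\hat\phi-g(\theta)\|$. It follows that
$$\mathbb P\big(\|\Pi\hat\phi-g(\theta)\|^2\ge c_2\epsilon_0^2/2\big)\ge c_2/8 . \tag{7}$$

**Step 5: the value is close to its mean.** Fix $\theta$ and $t\in W$. Deleting a term $A$ changes $U$ only on supersets of $A$, and these form at most a $1/N$ fraction of the sets of size $t$. Also $\|\chi_t\|^2=1/t+1/(n-t)\le3/a$. So the deletion changes $Y_t$ by at most $\sqrt{3/a}/N$. The Efron–Stein inequality, applied to the independent choices indexed by $A$, gives
$$\mathbb E_\theta\|Y_t-\mathbb E_\theta Y_t\|^2\le\binom n\ell\lambda\cdot\frac3{aN^2}=\frac3{2aN}.$$
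By Minkowski's inequality and (4),
$$\mathbb E\|\Pi\phi-g(\theta)\|^2\le\frac{3\omega^2}{2aN}\le\frac{38\epsilon_0^2}{C_0}.$$
For $C_0$ large enough, Markov's inequality gives $\|\Pi\phi-g(\theta)\|^2\le c_2\epsilon_0^2/8$ except with probability $c_2/16$. Combined with (7), this shows that $\|\Pi(\hat\phi-\phi)\|^2\ge c_2\epsilon_0^2/8$ with probability at least $c_2/16$. The lemma follows from (4). ∎

**Proof of Theorem 2.** Set $C_1=8C_0$, $Q=C_1T$ and $\nu=\log T/\log n\ge1$. Let block $I$ attain $K=K(\mathbf m^T)$, which we may assume is positive.

Replacing $U(S)$ by $1-U([n]\setminus S)$ preserves $\mathcal M$ and exchanges $\Delta_s$ with $\Delta_{n+1-s}$. The blocks are symmetric under this reflection. We may therefore assume that the interval
$$I'=\Big\{s\in I:\ s\le\tfrac{n+1}2,\ \tbinom ns>Q\Big\}=\{a_0,\dots,b_0\}$$
has $m(I')\ge K|I|/(2n)$. By (2), $b_0\le36a_0$ and $\sqrt{a_0}\le|I|$. Define
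$$\ell_0=\Big\lceil\frac{\log Q}{\log(n/b_0)}\Big\rceil,\qquad h_0=\max\Big\{1,\Big\lfloor\min\Big(\sqrt{a_0},\frac{a_0}{2\ell_0}\Big)\Big\rfloor\Big\}.$$
Split $I'$ into at most $2|I|/h_0$ intervals of length at most $h_0$. One of them, $W=\{a,\dots,b\}$ of length $h$, has $n\,m(W)\ge Kh_0/4$.

We check the hypotheses of Lemma 2. Since $h^2\le a$, we have $p=1/4$ and $T'\le2T$, so $N\ge Q$ suffices.

- If $h=1$, take $\ell=a$. Then $N=\binom na>Q$.
- If $h>1$, take $\ell=\ell_0$. Then $h\ell\le a/2$ and $N\ge(n/b)^\ell\ge Q$.

As $a+h^2\le37a_0$, the lemma gives squared error $\Omega\big(K^2h_0^2/(a_0T)\big)$ with probability at least $c_0$. By averaging, this holds for some fixed game.

It remains to show that $a_0/h_0^2=O(\nu)$. The definition of $h_0$ gives
$$a_0/h_0^2\le\max\big\{4,\ \min(a_0,\,16\ell_0^2/a_0)\big\}.$$
If $b_0\le n^{2/3}$, then $\ell_0=O(\nu)$, and the minimum is at most $4\ell_0$. Otherwise $a_0\ge n^{2/3}/36$, and $\ell_0=O(\log T)$ because $n/b_0\ge4/3$. Using $\log T\le\sqrt n$, we get $\ell_0^2/a_0=O(n^{-1/6}\log T)=O(\nu)$. ∎

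**Proof of Theorem 3.** First evaluate every $S$ with $\binom n{|S|}\le Q=C_1T$. There are $O(T)$ such sets. This is trivial for bounded $n$. For large $n$, a qualifying size $s\le n/2$ has $2^s\le Q$, and hence $s\le n/4$. In that range $\binom n{s-1}\le\frac13\binom ns$, so by symmetry the total is at most $3Q$.

These evaluations determine $\Delta_s$ whenever $\binom n{\langle s\rangle}\le Q$. They therefore give the part of $\phi$ with weights $\mathbf m-\mathbf m^T$ exactly.

Estimate the part with weights $\mathbf m^T$ by Algorithm 1 with $M=\lceil169\nu T/c^2\rceil$. This takes $ML=O(T\log T)$ evaluations, none depending on $\mathbf m$. By Theorem 1, the mean squared error is at most $c^2K(\mathbf m^T)^2/(\nu T)$. By Theorem 2, this is at most $\mathcal R_T(\mathbf m)$. ∎

## Appendix C: Proofs of Propositions

For $1\le s\le n-1$, let
$$\zeta_s=\frac{nm_s}s\mathbf 1_{S_s}-\frac{nm_{s+1}}{n-s}\mathbf 1_{[n]\setminus S_s}.$$
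Conditioning as in Appendix A gives the OFA representation
$$\phi=\big(m_nU([n])-m_1U(\emptyset)\big)\mathbf 1+\sum_{s=1}^{n-1}\mathbb E[U(S_s)\zeta_s]. \tag{8}$$
The norms $\|\zeta_s\|$ are deterministic. They satisfy $\sum_s\|\zeta_s\|^2/q_s=nD(\mathbf m,\mathbf q)$, and minimizing over $\mathbf q$ gives $(\sum_s\|\zeta_s\|)^2=nD^*(\mathbf m)$.

**Proof of Proposition 1.** Draw a pilot sample $\tau_1,\dots,\tau_{L^2}$ of independent copies of $\tau$, using at most $L^3$ evaluations. Then repeat the following $M$ times.

1. Draw a fresh $(\sigma,\xi)$, whose pivot position $\tau$ is not yet known. Independently draw $J\in[L^2+1]$ with $\mathbb P(J\ge j)=j^{-1/2}$.
2. For $j=1,\dots,\min(J,L^2)$, decide whether $\tau\le\tau_j$. Evaluate $U(S_{\tau_j})$ only if earlier answers do not already settle this.
3. If $J=L^2+1$, find $\tau$ by binary search.

*Cost.* Comparison $j$ needs an evaluation in only two cases. Among $\tau_1,\dots,\tau_j$, the value $\tau_j$ must be either the unique smallest that is at least $\tau$, or the unique largest that is below $\tau$. By exchangeability this has probability at most $2/j$. One repetition thus costs at most $\sum_j2j^{-3/2}+1<7$ evaluations in expectation.

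*Estimate.* For $s\ge\tau$, let $j_s$ be the least $j\le L^2$ with $\tau\le\tau_j\le s$, or $L^2+1$ if there is none. Set $\hat U_s=\sqrt{j_s}$ if $\tau\le s$ and $j_s\le J$, and $\hat U_s=0$ otherwise. Steps 2 and 3 determine every $\hat U_s$. Output the average over repetitions of
$$m_n\mathbf 1+\sum_{s=1}^{n-1}\hat U_s\zeta_s .$$
Averaging $\hat U_s$ over $J$ gives $\mathbb 1[\tau\le s]$, and averaging that over $\xi$ gives $U(S_s)$. By (8), the repetitions are unbiased given the pilot. They are also independent given the pilot.

*Error.* Suppose $\tau\le s$ and $j_s\ge j$. Then $\tau$ is the unique largest of those among $\tau,\tau_1,\dots,\tau_{j-1}$ that are at most $s$. By exchangeability this has probability at most $1/j$. Hence
$$\mathbb E\hat U_s^2=\mathbb E\big[\sqrt{j_s}\,;\ \tau\le s\big]\le\sum_{j\ge1}\frac{\sqrt j-\sqrt{j-1}}j<3 .$$
Minkowski's inequality gives $\mathbb E\|\sum_s\hat U_s\zeta_s\|^2\le3nD^*(\mathbf m)$, and the claim follows. ∎

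**Proof of Proposition 2.** For the upper bounds, give half the budget to Algorithm 1 and half to Proposition 1. Use the former when $K(\mathbf m)=O(1)$, as for Beta$(\alpha,\beta)$. Use the latter for the other values, which have $D^*(\mathbf m)=O(1)$. For constant $\delta$, Markov's inequality converts its expected cost and mean squared error into a fixed budget and an $(\epsilon,\delta)$-approximation.

For the lower bounds, take $\delta<c_0/2$. We may assume $T\le n^{2\kappa+2}$. In each case below, $N\ge2^\ell$ is superpolynomial in $n$, so Lemma 2 applies.

*Beta$(\alpha,\beta)$.* Take $a=\lceil n/4\rceil$, $h=\lfloor n^{3/4}\rfloor$ and $\ell=\lfloor a/(2h)\rfloor$. Stirling's formula gives $m_s=\Omega(1/n)$ on $[n/4,n/2]$, so $n\,m(W)=\Omega(h)$. Also $\log(1/p)=\Theta(\log n)$. The lemma forces
$$\epsilon^2=\Omega\Big(\frac1{n+T/\log n}\Big).$$
For $\epsilon\le c'/\sqrt n$, this means $T=\Omega(\epsilon^{-2}\log n)$.

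*WB-$w$ and $\Delta_s$.* For WB-$w$, assume $w\le1/2$ by reflection. Take $b=\lfloor wn\rfloor$, $h=\lfloor\sqrt{b/2}\rfloor$ and $\ell=\lfloor a/(2h)\rfloor$. Stirling's formula gives $m(W)=\Omega(1)$. For $\Delta_s$, take $a=b=\ell=s$, so that $m(W)=1$. In both cases the lemma forces $\epsilon^2=\Omega(n/(n+T))$. For $\epsilon\le c'$, this means $T=\Omega(n\epsilon^{-2})$. ∎

**Proof of Proposition 3.** We may again assume that $T$ is polynomial in $n$. Take $h=\lfloor\sqrt n/2\rfloor$ for the first claim and $h=1$ for the second. Choose $r=\Theta(n/h)$ disjoint intervals of length $h$ in $[n/4,n/2]$.

The distribution of the evaluated subsets does not depend on $U$. So some interval $W=\{a,\dots,b\}$ receives at most $T/r$ evaluations in expectation. It receives more than $T_0=2T/(c_0r)$ with probability at most $c_0/2$. Modify the estimator to stop and output zero on that event.

Apply Lemma 2 to the modified estimator, with budget $T_0$ and $\ell=\lfloor a/(2h)\rfloor$. Use the value WB-$(b/n)$ for the first claim and $\Delta_a$ for the second, so that $m(W)=\Omega(1)$. The original estimator then has squared error $\Omega(n/(n+T_0))$ with probability at least $c_0/2>\delta$. Hence $T_0=\Omega(n\epsilon^{-2})$ and $T=\Omega(rn\epsilon^{-2})$. ∎

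**Proof of Proposition 4.** Run binary search from $(l,r)=(0,n)$. At the midpoint $s=\lfloor(l+r)/2\rfloor$, move to $(l,s)$ if $U(S_s)\ge\xi$, and to $(s,r)$ otherwise. Define $\tau$ by the final interval $(\tau-1,\tau)$.

Each $s\in[n-1]$ is the midpoint of exactly one node $(l,r)$ of the search tree. Put $\tilde U_0=0$ and $\tilde U_n=1$. Recursively, let $\tilde U_s$ be the point of $[\tilde U_l,\tilde U_r]$ nearest to $U(S_s)$. By induction, the search visits $(l,r)$ exactly when $\tilde U_l<\xi\le\tilde U_r$. Hence $\mathbb P(\tau\le s\mid\sigma)=\tilde U_s$.

Let $\Gamma(s)$ consist of $s$ and the midpoints of its ancestors, so that $|\Gamma(s)|\le L$. The residual $y_s=U(S_s)-\tilde U_s$ can be computed from the evaluations at these sizes. Another induction gives
$$\min_{t\in\Gamma(s),\,t\ge s}U(S_t)\ \le\ \tilde U_s\ \le\max_{t\in\Gamma(s),\,t\le s}U(S_t).$$
Let $V$ attain $\eta$, and put $x_t=U(S_t)-V(S_t)$. Since $V$ is monotone, the display implies $|y_s|\le\max_{t\in\Gamma(s)}|x_t-x_s|$. Thus $y_s^2\le2\sum_{t\in\Gamma(s)}x_t^2$. As also $|y_s|\le1$, we obtain
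$$\mathbb Ey_s^2\le\min\{1,2L\eta^2\}.$$

Draw a size $j\sim\mathbf q$ independently and form
$$X=\sum_{s=\tau}^{n-1}\zeta_s+\frac{y_j\zeta_j}{q_j}.$$
This takes at most $2L$ evaluations, and $\mathbb E[X\mid\sigma]=\sum_sU(S_s)\zeta_s$. Moreover,
$$\mathbb E\|X\|^2\le2nD^*(\mathbf m)+2\min\{1,2L\eta^2\}\,nD(\mathbf m,\mathbf q).$$
Average $M$ independent copies of $X$ and add the first term of (8), which takes two more evaluations. ∎
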